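# How Few Samples Does Learning by Analogy Need? Optimal Rates for MDPs with Low-Rank Dynamic Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Huang (2020) studied MDPs in which, for each next state, the state-by-action matrix of transition probabilities is low-rank and incoherent. Their algorithm completes every such matrix, and its sample complexity grows as $S^2\max\{S,A\}$. Tabular algorithms need only order $SA$, so this structure was not known to save samples. We propose the Collision Inference Model (CIM), which infers Bellman backups without completing any matrix. For $A\ge\sqrt S$ its sample complexity is
$$\tilde O\big((S^{4/3}A^{1/3}+A)/\epsilon^2\big),$$
up to polynomial factors in the horizon, rank and incoherence. It needs no assumption on the diameter, the condition number or the estimation noise. We prove that this rate is optimal in $S$, $A$ and $\epsilon$ whenever $A\ge S$. For long episodes, a mixing time can replace the horizon. The bound then decreases as $1/H$, which is also optimal.

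**Keywords:** Model-based reinforcement learning; Spectral method; Sample complexity; Lower bounds

## 1 Introduction

In reinforcement learning (RL), an agent must discover good behavior by acting in an unknown environment. With $S$ states, $A$ actions and no further structure, this takes order $SA$ interactions. One hopes to do better when experience with one state-action pair is informative about others.

Sun and Huang [1] formalized this hope through *dynamic matrices*. For each next state $k$, they arrange the probabilities $p(k|s,a)$ in an $S\times A$ matrix and assume that it is low-rank and incoherent. Their Greedy Inference Model (GIM) learns some entries and completes the rest. With rank $r$, condition number $\kappa$, and diameter $D$ smaller than the horizon $H$, their main theorem bounds the number of episodes that are not $\epsilon$-optimal by
$$O\Big(\frac{\kappa^4 r\,S^2\max\{S,A\}\,HD}{(1-\beta)\epsilon^2}\log\frac1\delta\Big),\tag{1}$$
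where $\beta$ is an exploration parameter. This exceeds what tabular algorithms achieve without any structure [2].

Our goal is to go below $SA$. There are three challenges.

- *Unrelated factors.* Different dynamic matrices may have different singular vectors, so the model has at least order $S(S+A)$ parameters. Can we plan with fewer samples than parameters?
- *No choice of state.* An online agent cannot query a chosen row at will. What can replace the anchor states used with a simulator?
- *Unknown location of errors.* Inference is accurate only on average over visited states. How can the agent tell where to explore?

An example shows the first difficulty. Write next states as $(k,y)$ with $y=\pm1$, take balanced sign vectors $u^k,v^k$, and put
$$p((k,y)|s,a)=(1+y\,u^k_sv^k_a)/S.\tag{2}$$
Each dynamic matrix has rank two. Yet the expected next sign, $\frac2S\sum_k u^k_sv^k_a$, can have rank of order $\min\{S,A\}$. Methods for low-rank action values therefore do not apply.

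Put
$$\Phi=S^{4/3}A^{1/3}+A .$$
This paper makes three contributions.

- We give an algorithm whose **sample complexity scales as $\Phi/\epsilon^2$** (Theorem 1). For $S=A=n$, the dependence on the environment size falls from $n^3$ in (1), and $n^2$ for tabular methods, to $n^{5/3}$.
- We prove a **matching lower bound** for $A\ge S$, already at rank two (Theorem 2).
- We show that **some dependence on the horizon or the mixing time is necessary** to go below $SA$, even under the structural hypotheses of [1] (Proposition 3).

## 2 Related Work

### 2.1 RL Algorithms

**Tabular PAC RL.** In our normalization, MVP [2] needs $\tilde O(SA/\epsilon^2+S^2A/\epsilon)$ episodes, and [3] obtains $\tilde O(SAH/\epsilon^2)$ without a burn-in term. Recent work sharpens the horizon and logarithmic factors [4, 5]. To our knowledge, tabular bounds were the best guarantees available for the model of [1].

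**Exploration.** Our exploration phase is reward-free [6] and grows a policy cover [7]. Its logarithmic potential comes from work on coverability [8, 9], and Lemma 1(a) gives pushforward coverability in the sense of [9]. Optimism only at the initial distribution, with bonuses shifted by one step, appears in [10]. Our bonus differs in being computed from collision counts, without a function class.

### 2.2 Spectral Methods

**Low-rank action values.** With a simulator, order $S+A$ samples suffice under suitable low-rank assumptions on the action values [11, 12, 13]. Example (2) violates those assumptions. We borrow anchor actions from [11] and their random selection from [12].

**Low-rank MDPs.** Another line of work assumes that the $SA\times S$ transition matrix has low rank [10, 14]. Here that rank can be of order $S$.

**Very sparse observations.** The closest estimation idea is one-sided matrix completion [15], which learns a row space from two observations per row. We also use collision statistics from distribution testing [16], the median trick, and the classical device of taking a repeated measurement as an instrumental variable [17].

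## 3 Notations and Problem Setup

### 3.1 Notations for RL

An MDP has state set $\mathcal S$, action set $\mathcal A$, kernel $p$, mean reward $r(s,a)$ and initial law $d_0$. Observed rewards lie in $[0,1]$. An episode has steps $h=0,\dots,H-1$, and $V^\pi$ is the expected average reward over the episode. Markov policies may depend on $h$. There is no simulator.

We write $d^\pi_h$ for the law of $s_h$ under $\pi$, and
$$d(g)=\sum_s d(s)g(s),\qquad Pg(s,a)=\sum_kp(k|s,a)g(k).$$
The uniform-action kernel $\bar P$ has entries $\bar p(k|s)=\frac1A\sum_ap(k|s,a)$.

**Definition 1 (Dynamic matrices [1]).** Put $M^k(s,a)=p(k|s,a)$ for $k\in\mathcal S$, and $M^\star(s,a)=r(s,a)$. The *backup* of $f:\mathcal S\cup\{\star\}\to[0,1]$ is $Q_f=\sum_kf(k)M^k$.

**Definition 2 (Sample complexity [1]).** An algorithm has sample complexity $K$ if, with probability at least $1-\delta$, at most $K$ episodes use a policy $\pi$ with $V^\pi<V^*-\epsilon$.

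**Definition 3 (Mixing time).** An MDP has mixing time at most $\tau$ if, under every Markov policy, the laws of $s_\tau$ from any two initial states are within total variation distance $1/2$.

### 3.2 Notations for Spectral Methods

**Definition 4 (Incoherence).** An $S\times A$ matrix with compact SVD $U\Sigma V^\top$ is *$\lambda$-incoherent* if the rows of $U$ and $V$ have squared norms at most $\lambda/S$ and $\lambda/A$ respectively. An MDP is $\lambda$-incoherent if all its dynamic matrices are.

We take $\lambda\ge1$. Such matrices have rank at most $\lambda$. The proof in [1] uses the incoherence parameter $\mu_0$ of [18], and its hypotheses give Definition 4 with $\lambda=\mu_0r$.

The letters $c,C$ denote universal constants, and $\|\cdot\|$ is the Euclidean or spectral norm. For sufficiently large universal $C_0,C_1$, set
$$\ell=\Big\lceil C_0\log\frac{2SAH\lambda}{\epsilon\delta}\Big\rceil,\quad J=\lceil8\lambda\ell\rceil,\quad \Psi=C_1J^6\ell^3\Phi,\quad m=\frac\Psi S,\quad\gamma=\Big(\frac A{S^2}\Big)^{1/3}.$$
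The notation $\tilde O$ hides powers of $\ell$.

## 4 Motivations

Two questions guide the design. The discussion in this section is heuristic.

**Must a dynamic matrix be learned before it is used?** In example (2), suppose samples at $(s,a_0)$, $(s',a_0)$ and $(s',a)$ return the same label $k$. The product of their signs is $u^k_sv^k_a$. It acts as a sample at $(s,a)$, a pair that may never have been tried.

Spend half of $N$ samples on $a_0$ and half on random actions. Each pair $(s,a)$ then receives about $(N/A)(N/S^2)^2$ such triples. This reaches one at $N=S^{4/3}A^{1/3}$, long before any single matrix can be completed.

**Must the agent know where its estimates are wrong?** It is enough to know which states could be reached much more often than they have been. A state's reachability is controlled by the second moment of the probabilities of entering it. Collisions estimate that moment.

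## 5 Collision Inference Model

### 5.1 Infer Backups without Completion

At the start, draw *anchor actions* $a_1,\dots,a_J$ independently and uniformly.

A *batch of rate $x$* at $(s,a)$ has two independent parts. First, take $\mathrm{Poi}(x)$ transitions and count each next state. Second, take $\mathrm{Poi}(x)$ rewards, round each to $\{0,1\}$ without bias, and count the ones under the label $\star$. The resulting counts are independent, with laws $\mathrm{Poi}(xM^k(s,a))$.

Given query budgets $n(s)$, call $s$ *known* if $n(s)\ge m$.

**Algorithm 1: Infer$(f)$.** For each class $\mathcal C=\{s\text{ known}:2^i\le n(s)<2^{i+1}\}$, put $n=2^i/(16J\ell)$ and proceed as follows.

1. Take three batches of rate $n$ at each $(s,a_j)$, $s\in\mathcal C$. Divide the counts of label $k$ by $\sqrt n$ to get $Z^1_k,Z^2_k,Z^3_k\in\mathbb R^{\mathcal C\times J}$.
2. Take a batch of rate $n/A$ at each $(s,a)\in\mathcal C\times\mathcal A$. Multiply the counts by $A/\sqrt n$ to get $Y_k\in\mathbb R^{\mathcal C\times\mathcal A}$.
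3. Let $\Pi_k$ project orthogonally onto the column space of $Z_k^1$, and let $\hat\beta_k=n^{-1/2}\sum_{s,j}Z^1_k(s,j)$. Put
$$R_k=\Pi_kZ^2_k,\qquad\sigma_k=\gamma\sqrt{J^4+\hat\beta_k},\qquad B_k=(R_k^\top R_k+\sigma_k^2I)^{-1}R_k^\top .$$
4. Form $\tilde Q=n^{-1/2}\sum_kf(k)Z^3_kB_kY_k$.
5. Let $\hat Q$ on $\mathcal C$ be the entrywise median of $\ell$ independent repetitions, clipped to $[0,1]$.

On unknown states put $\hat Q=0$. The projection $\Pi_k$ combines many noisy rows into at most $J$ informative ones, which take the place of anchor states.

### 5.2 Explore with Collision Bonuses

Exploration has a horizon $L$ and an accuracy $\eta$. It maintains a pool $\pi_1,\dots,\pi_t$ of Markov policies. For a large universal $C_2$, put
$$N=\lceil C_2\lambda^3L\Psi/\eta^2\rceil,\qquad T=\lceil5\lambda^4L\ell\rceil.$$

A *run of $\pi$ to step $h$* draws $j\ge0$ with probability $2^{-j-1}$. It follows $\pi$ for $(h-j)_+$ steps and then acts uniformly until it reaches step $h$. The law of its final state satisfies
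$$\tilde d_0^\pi=d_0,\qquad \tilde d^\pi_h=\tfrac12d^\pi_h+\tfrac12\tilde d^\pi_{h-1}\bar P.\tag{3}$$

To *sample step $h$*, first make $N$ pilot runs of each pool policy, and let $n_h(s)$ count those ending at $s$. These counts are the budgets, and they define the known set $\mathcal K_h$. Then make $8N$ further runs of each pool policy. Each such run answers one pending query at its final state.

For $h\ge1$ define
$$\rho_h(k)=\sum_{s\in\mathcal K_{h-1}}n_{h-1}(s)\,\bar p(k|s)^2 .$$
To estimate it, take two independent samples of $\mathrm{Poi}(n_{h-1}(s)/(4\ell))$ uniform-action transitions at each $s\in\mathcal K_{h-1}$. Let $X_{s,k},X'_{s,k}$ be the counts, and form
$$\hat\rho(k)=16\ell^2\sum_s X_{s,k}X'_{s,k}/n_{h-1}(s).$$
Let $u_h(k)$ be twice the median of $\ell$ repetitions, plus $C\ell^2/m$. The bonus is
$$b_0=0,\qquad b_h(k)=\lambda\sqrt{\Psi u_h(k)}\,/\,n_h(k)\quad(k\in\mathcal K_h).$$

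**Algorithm 2: Explore$(L,\eta)$.** Let $\pi_1$ be uniform. For $t=1,\dots,T$:

1. Sample every step $h<L$ afresh, using separate queries for Infer and for the bonuses.
2. Put $W_L=0$. For $h=L-1,\dots,0$, compute $\hat Q_h=\mathrm{Infer}(f)$ from the step-$h$ data, where $f=W_{h+1}$ on $\mathcal S$ and $f(\star)=0$. Put $W_h=\min\{1,\max_a\hat Q_h+2b_h\}$ on $\mathcal K_h$, and $W_h=1$ elsewhere.
3. Average $W_0$ over $N$ fresh initial states. If the average is at most $\eta/6$, return the pool. Otherwise add the policy $\pi_{t+1}$ that is greedy for $(\hat Q_h)$.

### 5.3 CIM Algorithm

As in GIM, all exploration precedes exploitation.

**General version.** Run Explore$(H,\epsilon/2)$ and put $\hat V_H=0$. For $h=H-1,\dots,0$, sample step $h$ afresh and call Infer with $f=\hat V_{h+1}$ on $\mathcal S$ and $f(\star)=1/H$. Clip the result at $(H-h)/H$ to get $\hat Q_h$, and put $\hat V_h=\max_a\hat Q_h$. Play the greedy policy in all later episodes.

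**Long-horizon version.** Put $L=\tau\ell+1$, $G=4\tau^2\ell+1$ and $\eta=\epsilon/(12G^2)$. Cut each episode into segments consisting of $\tau\ell$ uniform steps followed by $L$ steps that serve as a short episode.

Run Explore$(L,\eta)$ on the short episodes and put $\hat V_0=0$. For $j=1,\dots,G$, sample step $L-1$ afresh and call Infer with $f=\hat V_{j-1}/G$ on $\mathcal S$ and $f(\star)=1/G$. Multiply the result by $G$ and clip at $j$ to get $\hat Q_j$, and put $\hat V_j=\max_a\hat Q_j$. Afterwards play the stationary policy that is greedy for $\hat Q_G$.

## 6 Theoretical Analysis on Complexities

### 6.1 Sample Complexity

**Theorem 1 (Sample complexity of CIM).** *Let the MDP be $\lambda$-incoherent with $A\ge\sqrt S$, and let $\epsilon,\delta\in(0,1)$.*

*(a) Given $\lambda$, the general version of CIM has sample complexity*
$$\tilde O\Big(\lambda^{17}H^4\,\frac{S^{4/3}A^{1/3}+A}{\epsilon^2}\Big).$$

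*(b) Suppose also that the mixing time is at most $\tau$ and $H\ge30\tau^2\ell/\epsilon$. Given $\lambda$ and $\tau$, the long-horizon version has sample complexity*
$$\tilde O\Big(1+\lambda^{17}\tau^{13}\,\frac{S^{4/3}A^{1/3}+A}{H\epsilon^2}\Big).$$

**Remark.** The diameter may be infinite and the condition numbers arbitrary. The exponents of $\lambda$, $H$ and $\tau$ are not optimized. For $A<\sqrt S$ we have $\Phi>SA$, and we claim no gain.

*Proof sketch.* Lemma 2 bounds the squared error of Infer, maximized over actions and weighted by visit counts, by $\Psi$. Lemma 4 shows that after exploration, errors of this size are small along every policy. Value iteration then gives both parts. The full proof is in Appendix B.

**Comparison with GIM and tabular methods.** Take $S=A=n$ and constant $\lambda$, and omit logarithms.

| Result | Further assumptions | Episodes |
|---|---|---|
| GIM [1] | $D<H$, noise assumption | $\kappa^4n^3HD/\epsilon^2$ |
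| Tabular [2, 3] | none | $\min\{n^2/\epsilon^2+n^3/\epsilon,\ Hn^2/\epsilon^2\}$ |
| Theorem 1(a) | none | $H^4n^{5/3}/\epsilon^2$ |
| Theorem 1(b) | $\tau=O(1)$, $H\gtrsim1/\epsilon$ | $1+n^{5/3}/(H\epsilon^2)$ |

Incoherence forces $D\ge S/\lambda^2$ (Lemma 1), so (1) concerns only long episodes. There are three scenarios.

*(1) Short episodes.* The theorem of [1] does not apply. Part (a) improves the tabular dependence on the environment size by the factor $SA/\Phi$.

*(2) Long episodes with fast mixing.* Part (b) improves on (1) by a factor of order $n^{4/3}H^2D$, until it reaches a single episode. It uses $\tilde O(n^{5/3}/\epsilon^2)$ transitions. Without structure, order $n^2/\epsilon^2$ transitions are needed even at $\tau=1$, because that class contains contextual bandits.

*(3) Long episodes with slow mixing.* Our bounds can exceed the tabular ones, and Proposition 3 shows that this cannot always be avoided. Running whichever of CIM and MVP has the smaller bound is never worse than (1), up to logarithms.

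### 6.2 Lower Bounds

In both statements below, $S$ is a multiple of 24, $A$ is even, both exceed a universal constant, and $\epsilon,\delta\le c$.

**Theorem 2 (Optimality).** *Let $A\ge S$ and $H\ge2$. Consider $6$-incoherent MDPs whose dynamic matrices have rank at most two.*

*(a) Every algorithm has worst-case sample complexity at least $c\Phi/\epsilon^2$, even on instances with $\kappa\le\sqrt2$.*

*(b) On instances with $\tau=1$ and $D\le2S$, every algorithm has worst-case sample complexity at least $c\lfloor c\Phi/(H\epsilon^2)\rfloor$.*

Thus, for $A\ge S$ and fixed $\lambda\ge6$ and $H\ge2$, the minimax sample complexity is $\tilde\Theta(\Phi/\epsilon^2)$. For fixed $\lambda\ge6$ and $\tau$, Theorem 1(b) is optimal in $H$ as well.

**Proposition 3 (The horizon cannot be ignored).** *For some $H=\Theta(S^2)$, every algorithm has worst-case sample complexity at least $cSA/\epsilon^2$ on MDPs with rank at most two, $\lambda,\kappa\le C$ and $D<H$.*

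The proofs are in Appendix C.

### 6.3 Computational and Space Complexity

CIM uses only projections, ridge inverses of size $J$, matrix products and medians. Its time and space are polynomial in $S,A,H,\lambda,1/\epsilon$ and $\log(1/\delta)$. Unlike GIM, it makes several dynamic programming passes and does not return a transition model.

## 7 Conclusion

Low-rank dynamic matrices do save samples, even when their factors are unrelated. For $A\ge S$, the optimal dependence on the environment size is $S^{4/3}A^{1/3}+A$, and it is attained by inferring backups directly. The optimal rate for $A<S$ remains open, as do the best exponents of the horizon, mixing time and incoherence.

# Appendix

"With high probability" (w.h.p.) means that the failure probability is at most $e^{-c\ell}$ times a fixed polynomial in $S,A,H,\lambda,1/\epsilon,\ell$. We use polynomially many such events. For large $C_0$, their total failure probability is at most $\delta$, and every polynomially bounded count below is at most $e^\ell$.

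## A Consequences of Incoherence

Let $\nu(k)=\frac1S\sum_s\bar p(k|s)$. This probability vector is used only in the analysis.

**Lemma 1.** *Let the MDP be $\lambda$-incoherent.*

*(a) We have $p(k|s,a)\le\lambda\bar p(k|s)\le\lambda^2\nu(k)$. If $S\ge2$, then $D\ge S/\lambda^2$.*

*(b) W.h.p., for every $k\in\mathcal S\cup\{\star\}$ and every $a$, there is $w_k(a)\in\mathbb R^J$ with $\|w_k(a)\|\le1$ and $M^k(\cdot,a)=\sum_jw_k(a)_jM^k(\cdot,a_j)$.*

*Proof.* (a) By Cauchy–Schwarz, any vector $x$ in the row or column space satisfies $\max x^2\le\lambda\operatorname{avg}x^2$. If $x\ge0$, this gives $\max x\le\lambda\operatorname{avg}x$. Apply this to a row of $M^k$ and to the average of its columns.

Some $k$ has $\nu(k)\le1/S$. Each step enters it with probability at most $\lambda^2/S$, which gives the bound on $D$.

(b) Let $\phi(a)$ be $\sqrt A$ times row $a$ of $V$. Then $\|\phi(a)\|^2\le\lambda$, and $\mathbb E\phi\phi^\top=I$ for a uniform action. For $J$ independent such vectors in dimension at most $\lambda$, the matrix Chernoff bound [19] states that $\Sigma_J=\sum_j\phi(a_j)\phi(a_j)^\top\succeq\frac J2I$ except with probability $\lambda e^{-J/(8\lambda)}$. Take $w_j=\phi(a_j)^\top\Sigma_J^{-1}\phi(a)$. Then $\sum_jw_j\phi(a_j)=\phi(a)$ and $\|w\|^2\le2\lambda/J\le1$. ∎

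We condition on the event in (b). By (a), the numbers $\zeta_k=\max_{s,a}M^k(s,a)$ satisfy $\sum_k\zeta_k\le2\lambda^2$, including $k=\star$.

## B Proof Details of Theorem 1

### B.1 Accuracy of Inference

**Lemma 2.** *Fix $f$ with $Q_f\le1$, and budgets $n(s)\le e^\ell$. W.h.p., Infer makes at most $n(s)$ queries at each known $s$, and its error $e(s)=\max_a|\hat Q-Q_f|(s,a)$ satisfies*
$$\sum_{s\text{ known}}n(s)e(s)^2\le\Psi.$$

*Proof.* In class $i$, the number of queries at a state is Poisson with mean $2\ell(3J+1)n\le2^{i-1}$. So the budget holds w.h.p. Also $n\ge1$. We will use
$$\gamma S^2=A/\gamma^2\le\Phi,\qquad\gamma^2S^2\le\Phi,\qquad\gamma^2S\ge1.\tag{4}$$
The last inequality is equivalent to $A\ge\sqrt S$. Fix one class and one repetition.

**Step 1: a good event.** Let $F_k=\mathbb EZ^1_k$, so that $F_k(s,j)=\sqrt nM^k(s,a_j)$. The corresponding entry of each $Z_k^i$ has variance $M^k(s,a_j)\le\zeta_k$. Column $a$ of $Y_k$ has mean $F_kw_k(a)$ and independent entries of variance at most $A\zeta_k$.

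Let $\Pi_k^F$ project onto the column space of $F_k$, and define
$$\Xi_k=Z^1_k-F_k,\qquad E_k=\Pi_k(Z^2_k-F_k),\qquad\beta_k=\sum_{s\in\mathcal C,\,j}M^k(s,a_j),$$
$$\alpha_k=\|\Pi_k^F\Xi_k\|_F+\|E_k\|_F,\qquad\xi_k=\|\Xi_k\|_F+\|Z^2_k-F_k\|_F .$$
Each projection has rank at most $J$ and is independent of the noise it multiplies. Hence $\mathbb E\alpha_k^2\le4J^2\zeta_k$, and $\mathbb E\sum_k\alpha_k^2\le J^4$.

A Poisson variable $X$ with mean $x$ satisfies $|X-x|\le\sqrt{2x\ell}+\ell$ w.h.p. Considering $x\ge\ell$ and $x<\ell$ separately, this implies $(X-x)^2\le6\ell(X+x)$. Apply the first inequality to the total counts of $Z^1_k$ and $Z^2_k$, and the second to their individual counts. This gives
$$|\hat\beta_k-\beta_k|\le\beta_k/2+2\ell,\qquad \xi_k^2\le C\ell(J^4+\beta_k).$$
Also $\sum_k\beta_k\le2SJ$. By Markov's inequality and Cauchy–Schwarz, with probability at least $0.98$ we have, for all $k$,
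$$\sum_k\alpha_k^2\le100J^4,\qquad\sum_k\sigma_k\le C\gamma SJ^2,\qquad\frac{\beta_k}{\sigma_k^2}\le\frac C{\gamma^2},\qquad\frac{\xi_k}{\sigma_k}\le\frac{C\sqrt\ell}\gamma.\tag{5}$$
Call the repetition *good* if (5) holds. This depends only on $Z^1$ and $Z^2$.

**Step 2: one matrix.** Drop the index $k$. For $x\in\mathbb R^J$ put $\omega=\|Rx\|+\alpha\|x\|$. Since $\Pi F=R-E$ and $\Pi Z^1=Z^1$,
$$\begin{aligned}\|Fx\|^2&=\langle Z^1x,\Pi Fx\rangle-\langle\Pi^F\Xi x,Fx\rangle\\&\le(\|Fx\|+\xi\|x\|)(\|Rx\|+\|E\|\|x\|)+\|\Pi^F\Xi\|\|x\|\|Fx\|\\&\le\omega\|Fx\|+\xi\|x\|\omega .\end{aligned}$$
Therefore
$$\|Fx\|\le\omega+\sqrt{\xi\|x\|\omega}.\tag{6}$$

The SVD of $R$ gives
$$\|B\|\le1/\sigma,\quad\|RB\|\le1,\quad\|BR-I\|\le1,\quad\|R(BR-I)\|\le\sigma.$$
Since $B\Pi=B$, we have $BF=BR-BE$. Put $\Delta=BF-I$. Then $\|\Delta\|$ and $\|BF\|$ are at most $1+\alpha/\sigma$, and $\|R\Delta\|\le\sigma+\alpha$.

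Let $\varrho=(\sigma+\alpha)^2/\sigma$. For $x=\Delta w$ with $\|w\|\le1$, we get $\omega\le\varrho$ and $\|x\|\le\varrho/\sigma$. So (6) gives
$$\|F\Delta\|\le\varrho\big(1+\sqrt{\xi/\sigma}\big).\tag{7}$$
Finally, $F=R-E-(I-\Pi)\Xi$, so $\|F-R\|\le\xi$ and
$$\|FB\|\le1+\xi/\sigma.\tag{8}$$

**Step 3: bias and variance.** Condition on good $Z^1,Z^2$. The bias of $\sqrt n\,\tilde Q(s,a)$ is $\sum_kf(k)(F_k\Delta_kw_k(a))_s$. For every $a$, its absolute value is at most $b(s)=\sum_k\|(F_k\Delta_k)_{s,\cdot}\|$.

Since $\sigma_k\ge\gamma J^2$, (4) and (5) give
$$\sum_k\varrho_k\le2\sum_k\sigma_k+200J^2/\gamma\le C\gamma SJ^2.$$
By the triangle inequality and (7),
$$\sum_sb(s)^2\le J\Big(\sum_k\|F_k\Delta_k\|\Big)^2\le CJ^5\gamma^2S^2\Big(1+\frac{\sqrt\ell}\gamma\Big)\le CJ^5\ell\,\Phi .$$

The terms of $\tilde Q$ with different $k$ are conditionally independent. By the law of total variance, for every $a$ the variance of $(Z_k^3B_kY_k)(s,a)$ is at most
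$$v_k(s)=\Big(\sum_jM^k(s,a_j)\Big)\Big(\|B_kF_k\|^2+\frac{AJ\zeta_k}{\sigma_k^2}\Big)+A\zeta_k\|(F_kB_k)_{s,\cdot}\|^2 .$$
Using (4), (5) and (8),
$$\sum_{k,s}v_k(s)\le C\Big[SJ+\frac{J^4}{\gamma^2}+AJ\lambda^2\Big(1+\frac\ell{\gamma^2}\Big)\Big]\le CJ^4\Phi.$$
Thus $\varepsilon(s)^2=(b(s)^2+\sum_kv_k(s))/n$ bounds the conditional mean squared error of $\tilde Q(s,a)$ for every $a$. Moreover $\sum_s\varepsilon(s)^2\le CJ^5\ell\Phi/n$.

**Step 4: the median.** Fix $(s,a)$. By Chebyshev's inequality, each repetition is, with probability at least $0.97$, both good and accurate to within its own $10\varepsilon(s)$. W.h.p. this holds for at least $3\ell/4$ repetitions, for every $(s,a)$.

At least half of all repetitions have error no smaller than that of the median. Hence at least $\ell/4$ good repetitions $j$ satisfy $10\varepsilon_j(s)\ge e(s)$, and
$$e(s)^2\le\frac{400}\ell\sum_{j\text{ good}}\varepsilon_j(s)^2.$$
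Multiply by $n(s)\le32J\ell n$, sum over the class, and sum over the at most $2\ell$ classes. The total is at most $CJ^6\ell^3\Phi\le\Psi$. ∎

### B.2 Visit Counts and Collisions

Let $\bar n_h=N\sum_{i\le t}\tilde d_h^{\pi_i}$ be the expected pilot counts. By (3), $\bar n_{h-1}\bar P\le2\bar n_h$. Chernoff bounds give, w.h.p.,
$$\bar n_h/2\le n_h\le2\bar n_h\ \text{ on }\mathcal K_h,\qquad\bar n_h\le2m\ \text{ off }\mathcal K_h.\tag{9}$$
They also show that the further runs visit each known $s$ at least $2n_h(s)$ times. This supplies one budget for Infer and one for the collision statistic.

We may draw the answers to all queries in advance, so that the runs only reveal them. Given the pilots, the answers used by Infer at step $h$ are independent of everything that defines its input $f$. Lemma 2 therefore applies to every call.

**Lemma 3.** *W.h.p., the collision statistic stays within its budget and*
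$$\rho_h\le u_h\le3\rho_h+C\ell^2/m,\qquad\sum_{k\in\mathcal K_h}n_h(k)b_h(k)^2\le C\lambda^3\Psi .$$

*Proof.* The number of queries at $s$ is Poisson with mean $n_{h-1}(s)/2$, so the budget holds w.h.p.

Write $\rho=\rho_h(k)$ and $\rho_*=16\ell^2/m$. The product of two independent $\mathrm{Poi}(x)$ variables has mean $x^2$ and variance $x^2+2x^3$. Also $\bar p(k|s)\le\sqrt{\rho/m}$ on $\mathcal K_{h-1}$. So $\hat\rho(k)$ has mean $\rho$ and variance
$$\sum_{s\in\mathcal K_{h-1}}\big(16\ell^2\bar p(k|s)^2+8\ell\, n_{h-1}(s)\bar p(k|s)^3\big)\le\rho\rho_*+2\rho^{3/2}\rho_*^{1/2}.$$
By Young's inequality, twice its standard deviation is at most $\rho/2+C\rho_*$. Chebyshev's inequality and the median give the bounds on $u_h$.

For $k\in\mathcal K_h$, Lemma 1 and (9) give
$$\rho_h(k)\le2\lambda\nu(k)(\bar n_{h-1}\bar P)(k)\le8\lambda\nu(k)n_h(k).$$
Hence $\sum_{k\in\mathcal K_h}u_h(k)/n_h(k)\le24\lambda+C\ell^2S/m^2\le C\lambda$, because $m\ge\ell(SA)^{1/3}\ge\ell\sqrt S$. Multiply by $\lambda^2\Psi$. ∎

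### B.3 Exploration

**Lemma 4.** *W.h.p., Explore$(L,\eta)$ returns a pool within $T$ rounds, and there are sets $\mathcal X_h\subseteq\mathcal S$ with the following property. Let $\vartheta$ be the first $h<L$ with $s_h\in\mathcal X_h$, or $L$ if there is none. For every Markov policy $\pi$ and all $g_h:\mathcal S\to[0,1]$ with $\bar n_h(g_h^2)\le4\Psi$,*
$$\mathbb P^\pi(\vartheta<L)+\mathbb E^\pi\sum_{h<\vartheta}g_h(s_h)\le\eta .$$

*Proof.* Let $e_h$ be the error of Infer at step $h$ in the round under consideration.

**Step 1: stopping implies the claim.** Take $\mathcal X_h=\{W_h=1\}$, which contains the unknown states. Fix $\pi$ and put
$$q_h(s)=\mathbb P^\pi(s_h=s,\ \vartheta>h),\qquad x_h^2=\Psi\sum_{s\in\mathcal K_h}\frac{q_h(s)^2}{n_h(s)}.$$
Cauchy–Schwarz gives $q_h(e_h)\le x_h$ and $q_h(g_h)\le3x_h$. With Lemma 1 it also gives
$$q_h(k)\le\lambda\sum_sq_{h-1}(s)\bar p(k|s)\le\lambda x_{h-1}\sqrt{\rho_h(k)/\Psi}.$$
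Apply this to one of the two factors $q_h(k)$ in $x_h^2$. Since $\rho_h\le u_h$, we get $x_h^2\le x_{h-1}q_h(b_h)$. Hence $2x_h\le x_{h-1}+q_h(b_h)$, and summing gives
$$\sum_hx_h\le2x_0+\sum_hq_h(b_h).\tag{10}$$

Off $\mathcal X_h$, we have $W_h(s)\ge PW_{h+1}(s,a)-e_h(s)+2b_h(s)$ for every $a$. Unroll this along $\pi$ until $\vartheta$ and use (10):
$$d_0(W_0)\ge\mathbb P^\pi(\vartheta<L)+\sum_hq_h(2b_h-e_h)\ge\mathbb P^\pi(\vartheta<L)+\sum_hx_h-4x_0 .$$
By (9), $x_0^2\le2\Psi/N$, so $4x_0\le\eta/12$. By Hoeffding's inequality, the stopping test estimates $d_0(W_0)$ to within $\eta/12$. So $d_0(W_0)\le\eta/4$ on stopping. The quantity in the lemma is then at most $3(\eta/4+\eta/12)=\eta$.

**Step 2: a sufficient condition for stopping.** In round $t$, let $\pi_{t+1}$ be the greedy policy and $d_h=d_h^{\pi_{t+1}}$. Put $\bar e_h=\min\{1,e_h+2b_h\}$ on $\mathcal K_h$, and $\bar e_h=1$ elsewhere. At the greedy action, $W_h\le\bar e_h+PW_{h+1}$. Hence $d_0(W_0)\le\sum_hd_h(\bar e_h)$.

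Lemmas 2 and 3 and (9) give $\bar n_h(\bar e_h^2)\le C\lambda^3\Psi$. With $0/0=0$, define
$$y_h=(\bar n_h+\nu)/N,\qquad\chi_h=\sum_sd_h(s)^2/y_h(s).$$
Note that $\chi_0\le1$. If $\sum_{h\ge1}\chi_h\le1$, then
$$d_0(W_0)\le\sum_h\sqrt{\chi_h\,y_h(\bar e_h^2)}\le\sqrt{CL\lambda^3\Psi/N}\le\eta/12,$$
and the algorithm stops.

**Step 3: progress otherwise.** States with $\nu(k)=0$ never occur at $h\ge1$, so we omit them. Consider the potential
$$\sum_{h=1}^{L-1}\sum_k\nu(k)\log\frac{Ny_h(k)}{\nu(k)}.$$
It lies in $[0,L\ell]$, because $\tilde d^\pi_h\le\lambda^2\nu$ for $h\ge1$. None of its terms decreases when a policy is added.

By (3) and Lemma 1, $y_{h-1}\bar P\le2\lambda y_h$. Therefore
$$d_h(k)^2\le\lambda^2\chi_{h-1}\sum_sy_{h-1}(s)\bar p(k|s)^2\le2\lambda^4\chi_{h-1}\,\nu(k)y_h(k).$$
Suppose $\chi_{h-1}\le1$. Then $z_k=d_h(k)^2/(2\lambda^4\nu(k)y_h(k))$ lies in $[0,1]$.

Adding $\pi_{t+1}$ multiplies $y_h(k)$ by at least $1+d_h(k)/(2y_h(k))$. This is at least $1+z_k$, since $d_h\le\lambda^2\nu$. So the step-$h$ part of the potential grows by at least
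$$\tfrac12\sum_k\nu(k)z_k=\chi_h/(4\lambda^4).$$

If $\sum_{h\ge1}\chi_h>1$, apply this to every $h$ up to the first index at which the partial sum exceeds one. The potential grows by at least $1/(4\lambda^4)$. This cannot happen in all $T$ rounds. ∎

### B.4 Proof of Theorem 1

Exploration uses $O(T^2LN)=\tilde O(\lambda^{17}L^4\Phi/\eta^2)$ episodes of length $L$. Each later call to Infer uses $O(TN)$ more. By Lemma 2 and (9), the error $g$ of such a call, taken over all states, satisfies
$$\bar n_h(g^2)\le2\Psi+2mS=4\Psi.$$
So Lemma 4 applies to these errors.

**Part (a).** Let $g_h$ be the error at step $h$ and $\hat\pi$ the output policy. With rewards scaled by $1/H$,
$$V_h^*-\hat V_h\le g_h+P^{\pi^*}(V^*_{h+1}-\hat V_{h+1}),\qquad\hat V_h-V_h^{\hat\pi}\le g_h+P^{\hat\pi}(\hat V_{h+1}-V^{\hat\pi}_{h+1}).$$
Both left sides are also at most one. Unroll each recursion until $\vartheta$. Lemma 4 gives $V^*-V^{\hat\pi}\le2\eta=\epsilon$. Only the learning episodes can fail to be $\epsilon$-optimal, which proves (a).

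**Part (b).** By submultiplicativity of the Dobrushin coefficient, $\tau\ell$ steps of any Markov policy bring any two initial laws within distance $2^{-\ell}$. So w.h.p. the short episodes can be coupled with independent ones that start from the stationary law of the uniform policy.

CIM uses $\tilde O(\lambda^{17}\tau^{12}\Phi/\epsilon^2)$ short episodes, and each real episode holds at least $\lfloor H/(3\tau\ell)\rfloor$ of them. This gives the stated count. It remains to show that the output $\hat\pi$ is $\epsilon$-optimal.

*Error propagation.* Let $\mathcal D$ be the set of laws of $s_t$, $t\ge\tau\ell$, under all Markov policies and initial laws. Put $\|g\|_{\mathcal D}=\sup_{d\in\mathcal D}d(|g|)$. Each $d\in\mathcal D$ is within $2^{-\ell}$ of the step-$(L-1)$ law of some policy in a short episode. So Lemma 4 gives $\|g\|_{\mathcal D}\le2\eta$ for the error $g$ of each call.

Let $Q_j,V_j$ be the optimal $j$-step total values, and let $\delta_j=\max_a|\hat Q_j-Q_j|$, with $\delta_0=0$. Then $\delta_j\le Gg+\max_aP\delta_{j-1}$, where $g$ is the error of call $j$. The set $\mathcal D$ is closed under taking one more step. Hence $\|\delta_j\|_{\mathcal D}\le2G\eta+\|\delta_{j-1}\|_{\mathcal D}$, and $2\|\delta_G\|_{\mathcal D}\le4G^2\eta=\epsilon/3$.

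*Convergence of value iteration.* Put $\Omega_j=V_{j+1}-V_j$. The greedy rules $\pi$ for $V_{j+1}$ and $\pi'$ for $V_j$ satisfy $P^{\pi'}\Omega_j\le\Omega_{j+1}\le P^\pi\Omega_j$. So $\Omega_j\in[0,1]$, and its span $\operatorname{sp}\Omega_j=\max\Omega_j-\min\Omega_j$ does not increase.

Fix $s,s'$ and iterate these inequalities. We get two Markov policies, with laws $\alpha_t$ from $s$ and $\alpha'_t$ from $s'$, such that for every $0\le t\le\tau$,
$$\Omega_{j+\tau}(s)-\Omega_{j+\tau}(s')\le(1-\omega_t)\operatorname{sp}\Omega_j,\qquad\omega_t=\sum_x\min\{\alpha_t(x),\alpha'_t(x)\}.$$
Combine them into one Markov policy that follows the first where $\alpha_t\ge\alpha_t'$ and the second elsewhere. Its probabilities of departing from the first policy (started at $s$) and from the second (started at $s'$) sum to at most $\sum_{t<\tau}\omega_t$.

Definition 3 then gives $1-\omega_\tau\le\frac12+\sum_{t<\tau}\omega_t$. So some $\omega_t\ge1/(2\tau+2)$. It follows that $\operatorname{sp}\Omega_{G-1}\le e^{-\ell}\le\epsilon/3$.

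*Combining the results.* Let $\bar r=\min\Omega_{G-1}$ and $V=V_{G-1}\in[0,G-1]$. Every action satisfies $r+PV\le V+\bar r+\epsilon/3$. The action chosen by $\hat\pi$ satisfies $r+PV\ge V+\bar r-2\delta_G$. Telescope the first inequality over a whole episode, and the second over its steps $t\ge\tau\ell$. This yields
$$V^*-V^{\hat\pi}\le\frac\epsilon3+2\|\delta_G\|_{\mathcal D}+\frac{\tau\ell+2(G-1)}H\le\epsilon .\qquad∎$$

## C Proofs of the Lower Bounds

Symbols introduced in this appendix are local to it. We fix the learner's internal randomness and write $\|X\|_2=(\mathbb EX^2)^{1/2}$. We use Pinsker's inequality and the Donsker–Varadhan inequality
$$\mathbb E_Q\phi\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\phi.\tag{DV}$$

### C.1 A Hidden Matching Game

Let $n\le m$ and $0<\theta\le1/2$. Let $\Gamma$ be a partial matching between $[n]$ and $[m]$. Independently for each $k\in[n]$, draw $u^k\in\{\pm1\}^n$ and $v^k\in\{\pm1\}^m$ with density $\prod_{(i,j)\in\Gamma}(1+\frac12u_i^kv_j^k)$ relative to the uniform law. Put $b_{ij}=\mathbb Eu^k_iv^k_j=\frac12\mathbf 1[(i,j)\in\Gamma]$.

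In round $t\le N$, the learner sees $i_t\in[n]$ and chooses $j_t\in[m]$. It then sees a fresh uniform label $k_t\in[n]$ and a sign $z_t$ with mean $\theta u^{k_t}_{i_t}v^{k_t}_{j_t}$. In prescribed rounds, including the first, $i_t$ is fresh and uniform. In the other rounds $i_t=k_{t-1}$.

Let $\mathcal F_t$ be the history after round $t$, and $P_\Gamma$ the law of $\mathcal F_N$. Put $x=N\theta^2/n$.

**Lemma 5.** *For every $\Gamma$ and every learner,*
$$\sum_{i,j\text{ unmatched}}\mathrm{KL}(P_\Gamma\|P_{\Gamma+(i,j)})\le Cn(1+x)(1+x^2/n).$$

*Proof.* All expectations are under $\Gamma$.

**Step 1: reduction to one label.** The posterior is a product over labels. So the likelihood ratio of $P_{\Gamma+(i,j)}$ to $P_\Gamma$ is $\prod_k(1+\psi^k_{ij}/2)$, where $\psi_{ij}^k=\mathbb E[u^k_iv^k_j|\mathcal F_N]$. Now $\mathbb E\psi^k_{ij}=0$, and $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$. Hence the divergence is at most $\frac14\sum_k\mathbb E(\psi^k_{ij})^2$.

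Fix $k$ and drop it from the notation. Condition on the hidden vectors of the other labels, which does not change the posterior of $(u,v)$. Let $w$ be the restriction of $v$ to unmatched indices, and define
$$K=\mathrm{KL}\big(\mathrm{law}(w|\mathcal F_N)\,\|\,\mathrm{law}(w)\big),\qquad K'_t=\mathrm{KL}\big(\mathrm{law}(u,v|\mathcal F_t,w)\,\|\,\mathrm{law}(u,v|w)\big).$$

For a unit vector $e$ we have $\mathbb E\exp(\langle e,w\rangle^2/4)\le\sqrt2$. So (DV) gives $\mathbb E[\langle e,w\rangle^2|\mathcal F_N]\le4K+2$.

Put $g_i=\mathbb E[u_i|\mathcal F_N,w]$. Given $w$, the $u_i$ are independent uniform signs, so (DV) gives $\sum_ig_i^2\le2K'_N$. For unmatched $j$ we have $\psi_{ij}=\mathbb E[g_iw_j|\mathcal F_N]$. By Cauchy–Schwarz, $\sum_j\psi_{ij}^2\le(4K+2)\mathbb E[g_i^2|\mathcal F_N]$. Therefore
$$\mathbb E\sum_{i,j\text{ unmatched}}\psi_{ij}^2\le2\,\|4K+2\|_2\,\|K_N'\|_2 .\tag{11}$$

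**Step 2: likelihood ratios.** Let $\mathbb Q$ be the law of the history when $z_t$ is given mean $\theta b_t$, with $b_t=b_{i_tj_t}$, in rounds where $k_t=k$. Let $\Lambda^{uv}_t$, $\Lambda^w_t$ and $\Lambda_t$ be the densities of $\mathcal F_t$ relative to $\mathbb Q$ given $(u,v)$, given $w$, and given neither. By Bayes' rule,
$$K'_t=\mathbb E[\log\Lambda_t^{uv}-\log\Lambda_t^w\mid\mathcal F_t,w],\qquad K=\mathbb E[\log\Lambda_N^w-\log\Lambda_N\mid\mathcal F_N].\tag{12}$$
The reciprocal of each density has mean one. By Markov's inequality, the negative part of each logarithm has $L^2$ norm at most $\sqrt2$.

Both $\log\Lambda^{uv}$ and $\log\Lambda^w$ have increments
$$\mathbf 1[k_t=k]\log\frac{1+\theta z_ta_t}{1+\theta z_tb_t}.$$
For the first, $a_t=u_{i_t}v_{j_t}$. For the second, $a_t=\mathbb E[u_{i_t}v_{j_t}|\mathcal G_t]$, where $\mathcal G_t=\sigma(w,\mathcal F_{t-1},i_t)$.

In the corresponding filtration, an increment has conditional mean between $0$ and $2\theta^2(a_t-b_t)^2/n$. Its conditional second moment is at most $4\theta^2(a_t-b_t)^2/n$. By the Doob decomposition, each of these log-densities has, at every time, $L^2$ norm at most
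$$1+3\|W\|_2,\qquad W=\frac{\theta^2}n\sum_{t\le N}(a_t-b_t)^2.\tag{13}$$
Always $W\le3x$. Since $K_t'\ge0$, (12) gives $\|K'_t\|_2\le C(1+x)$.

**Step 3: the learner cannot choose $i_t$.** Put $h_t(i)=\max_j(\mathbb E[u_iv_j|\mathcal F_t,w]-b_{ij})^2\le3$. We claim that
$$\sum_ih_t(i)\le6K'_t.\tag{14}$$

Fix any map $i\mapsto j(i)$. Let block $i$ consist of $u_i$ and, if $i$ is matched, the coordinate of $v$ matched to it. Under the prior given $w$, the blocks are independent. Join $i$ to $i'\ne i$ if $j(i)$ is matched to $i'$. Each vertex contributes at most one edge, so this graph is 3-colorable.

Fix a color class, and condition on $w$ and on the blocks outside the class. The variables $\phi_i=u_iv_{j(i)}-b_{ij(i)}$ in the class are then independent and centered, and each lies in an interval of length two. Hoeffding's lemma gives $\mathbb E[\exp(\sum c_i\phi_i)|w]\le\exp(\sum c_i^2/2)$. By (DV), their squared posterior means sum to at most $2K'_t$. Adding the three classes proves (14).

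Now consider $W$ for $\Lambda^w$. We have $(a_t-b_t)^2\le h_{t-1}(i_t)$. If $i_t$ is fresh, (14) gives
$$\mathbb E[(a_t-b_t)^2|\mathcal G_{t-1}]\le6\,\mathbb E[K'_{t-1}|\mathcal G_{t-1}]/n.$$
If $i_t=k_{t-1}$, then $h_{t-1}=h_{t-2}$ unless $i_t=k$. In that case the same conditional mean is at most $(3+6K'_{t-2})/n$.

In both cases the conditional mean has $L^2$ norm at most $C(1+x)/n$. The summands lie in $[0,3]$, so another Doob decomposition gives
$$\Big\|\sum_t(a_t-b_t)^2\Big\|_2\le C\big(1+N(1+x)/n\big).$$
Hence $\|W\|_2\le C(1+x^2/n)$. By (12) and (13), $\|K\|_2\le C(1+x^2/n)$. Insert the two bounds in (11) and sum over the $n$ labels. ∎

**Lemma 6.** *Let $\Gamma$ be a uniform matching of size $\lceil n/2\rceil$. If $n\ge C$ and $N\le c\,n^{4/3}m^{1/3}/\theta^2$, then $\mathbb P((i_t,j_t)\in\Gamma)\le0.05$ for every $t\le N$.*

*Proof.* Generate $\Gamma$ as $\Gamma'+(i,j)$, where $\Gamma'$ is uniform with one edge fewer and $(i,j)$ is a uniform unmatched pair. There are at least $nm/4$ such pairs. Since $x\le c(nm)^{1/3}$ and $n\le m$, Lemma 5 bounds the average of $\mathrm{KL}(P_{\Gamma'}\|P_\Gamma)$ by $C(c+1/m)$.

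The history just before $i_t$ is drawn determines a set $\mathcal J(i)$ containing the learner's choice if $i_t=i$. This set has at most two elements, one for each value of $z_{t-1}$. Since $i_t$ is uniform,
$$\mathbb P((i_t,j_t)\in\Gamma)=|\Gamma|\,\mathbb P((i_t,j_t)=(i,j))\le\mathbb P(j\in\mathcal J(i)).$$
Under $P_{\Gamma'}$, the last probability averages to at most $4/m$. Pinsker's and Jensen's inequalities finish the proof. ∎

### C.2 Proof of Theorem 2

Put $\theta=80\epsilon$ and $m=A/2$. Write actions as $(j,\beta)\in[m]\times\{\pm1\}$. First suppose $A\le S^2$.

**Instances for (b).** Put $n=S/2$ and write states as $(i,\alpha)\in[n]\times\{\pm1\}$. The initial state is uniform, the reward is $(1+\alpha)/2$, and
$$p\big((k,y)\mid(i,\alpha),(j,\beta)\big)=\frac{1+\theta\,y\,\alpha\beta\,u_i^kv_j^k}{2n}.\tag{15}$$
The vectors $(\alpha u^k_i)$ and $(\beta v^k_j)$ are orthogonal to the constants. So the ranks are at most two and $\lambda=2$. Any two transition laws are within distance $1/2$, so $\tau=1$. All transition probabilities are at least $1/(2S)$, so $D\le2S$. Each step is a round of the game, with $z=y\alpha\beta$.

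**Instances for (a).** Put $n=S/8$. Use four copies of $[n]\times\{\pm1\}$, called start, dummy, signal and sink states.

- Episodes begin at a uniform start state, which moves to a signal state by (15).
- Dummy states are unreachable. They move to signal states by (15) with $\theta$ replaced by one.
- Signal and sink states of sign $y$ pay $(1+y)/2$ and move to a uniform sink of sign $y$. All other rewards are zero.

A signal matrix is a sum of two rank-one terms with orthogonal factors. It has $\kappa\le\sqrt2$, and its squared row norms in Definition 4 are at most $\frac1{4n}+\frac1{2n}=6/S$ and $2/A$. The other nonzero matrices have rank one and are $4$-incoherent. Each episode is one round of the game, followed by steps that do not depend on the hidden vectors.

**Loss per round.** Put $c_{ij}=\frac1n\sum_ku^k_iv^k_j$. A round yields expected next reward $\frac12+\frac\theta2\alpha\beta c_{i_tj_t}$. The actions do not affect later $i_t$, so acting greedily is optimal. The learner loses at least $\frac\theta2(\max_j|c_{i_tj}|-|c_{i_tj_t}|)$ and at most $\theta$.

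By Hoeffding's inequality, all $|c_{ij}-b_{ij}|\le0.1$ except with probability $2nm\,e^{-n/200}\le0.05$. Also, $i_t$ is matched with probability at least $1/2$. By Lemma 6, each of the first $N=\lfloor c\Phi/\theta^2\rfloor$ rounds has expected loss at least
$$\tfrac\theta2\cdot0.3\cdot(0.5-0.05-0.05)\ge\theta/20.$$

**The case $A>S^2$.** Here $\Phi\le2A$, and we use the bandit argument of [20]. In (15), replace $\alpha\beta u_i^kv_j^k$ by $\mathbf 1[a=a^*]$ for a uniform $a^*$, and let the dummy states use $\theta$ too. All ranks are at most one, and the other stated bounds still hold.

Relative to the model with no special action, each play of $a^*$ contributes divergence at most $\theta^2$. Pinsker's inequality gives $\mathbb P(a_t=a^*)\le1/A+\sqrt{N\theta^2/(2A)}$. So the expected loss per round is again at least $\theta/20$.

**Counting episodes.** Let $K=N$ in (a) and $K=\lfloor N/H\rfloor$ in (b). Each of the first $K$ episodes has suboptimality at most $\theta$, and expected suboptimality at least $\frac{H-1}H\cdot\frac\theta{20}\ge2\epsilon$. So it fails to be $\epsilon$-optimal with probability at least $1/80$.

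It follows that at least $K/160$ of these episodes fail, with probability at least $1/160$. This holds on average over the instance, and hence for some fixed instance. ∎

### C.3 Proof of Proposition 3

Put $n=S/6$, and use groups $B,X,Y_+,Y_-,Z_+,Z_-$ of $n$ states each. Fix half of the actions, and for each $i\in[n]$ draw $a_i$ independently and uniformly from that half. Let $q_i(a)=\frac12+\theta\mathbf 1[a=a_i]$ on that half and $q_i(a)=\frac14$ elsewhere, with $\theta\le1/4$.

Episodes start uniformly in $B$. The reward is one on $Y_+\cup Z_+$ and zero elsewhere. The transitions are as follows.

- From $B(i)$, go to $Y_+(i)$ with probability $q_i(a)/n^2$, to $Y_-(i)$ with probability $(1-q_i(a))/n^2$, and to a uniform state of $X$ with probability $1/n^2$. Otherwise go to a uniform state of $B$.
- From $X$, for every $i$, go to $Y_+(i)$ and $Y_-(i)$ with those same probabilities. Otherwise go to a uniform state of $X$.
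- From $Y_\pm\cup Z_\pm$, go to each state of $Y_\pm$ with probability $1/n^2$, and to a uniform state of $B$ with probability $1/n^2$. Otherwise go to a uniform state of $Z_\pm$.

**Structure.** The matrix of $Y_+(i)$ is
$$n^{-2}\big[\mathbf 1_{\{B(i)\}\cup X}\,q_i^\top+\mathbf 1_{Y_+\cup Z_+}\mathbf 1^\top\big].$$
Its column factors have disjoint supports of size $\Theta(S)$. The vector $q_i$ is bounded and has variance at least $1/64$ over actions. So $\lambda,\kappa\le C$, and the same holds for $Y_-(i)$. All other dynamic matrices have rank one and are constant on each group.

Under any policy, $B$ is reached in $O(n^2)$ expected steps. A cycle between successive entries into $B$ has expected length $O(n^2)$, and it visits any given state with probability at least $c$. Hence $D\le Cn^2$. Take $H=C'n^2>\max\{D,2n^2\}$.

**Information.** In one episode, the expected number of visits to $B(i)$ is at most $H/n$. The same bound holds for $X$, which is entered at most $H/n^2$ times in expectation, for $n$ expected steps each time.

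Compare the instance with the one in which $q_i$ has no special action. Over $K$ episodes, the divergence from the latter to the former, averaged over $a_i$, is at most $C\theta^2K/(nA)$. Take $K=\lfloor cnA/\theta^2\rfloor$. By Pinsker's inequality, at any fixed step, the action that the learner would take on arriving at $B(i)$ equals $a_i$ with probability at most $1/32$.

**Loss.** For $h<n^2$, we have $\mathbb P(s_h\in B)\ge(1-2/n^2)^{n^2}\ge1/16$. Given the past, each $B(i)$ has probability at most $1/n$. So at each such step, the learner takes a wrong action in $B$ with probability at least $1/32$.

When at least $n^2$ steps remain, the optimal total values on $Y_+$ and $Y_-$ differ by at least $\sum_{t<n^2}(1-n^{-2})^t\ge n^2/2$. Each of these wrong actions therefore has total-value gap at least $\theta/2$.

Consider the expected fraction of wrong steps among the first $n^2$ of an episode, given the instance and the earlier episodes. It has mean at least $1/32$, so it is at least $1/64$ with probability at least $1/64$. On that event, the episode has suboptimality at least $\theta n^2/(128H)$. This exceeds $\epsilon$ when $\theta$ is a large enough constant multiple of $\epsilon$. Counting episodes as in C.2 gives the bound $cK=\Omega(SA/\epsilon^2)$. ∎
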